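# Tight Arithmetic Bounds for Least Squares Coordinate Sweeps with Long N-grams

Claude

*Autonomous unpublished manuscript*

## Abstract

Paskov, Mitchell and Hastie showed that the N-gram matrix of a corpus of length $n$, reduced to one column per suffix tree node, can multiply a vector in $O(n)$ time. We determine how far this speedup extends to coordinate descent for least squares. We count exact real arithmetic operations and treat the rule that chooses each step as a black box.

In this model, with free preprocessing, one sweep over all columns in random order has worst-case cost $\Theta(n^{4/3})$. The lower bound rests on no conjecture and holds for binary text. More generally, a sweep over $d\ge\sqrt n$ columns in $k\ge n^{\varepsilon}$ blocks has worst-case cost $\Theta(\min\{n\sqrt k,(nd)^{2/3}\})$. When preprocessing is counted, any order of single columns can be swept in $O(n^{4/3}\log^2 n)$ time, improving on the $\Theta(n^{3/2})$ worst case of sparse updates. A sweep in suffix tree post-order needs only $O(n\,\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function.

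## 1 Introduction

An N-gram matrix records how often each substring of a corpus occurs in each document. For a corpus of length $n$ it can have $\Theta(n^2)$ nonzero entries. Keeping one column per suffix tree node gives the *node matrix*, which can still have $\Theta(n^{3/2})$ of them. The main result of (Paskov, 2015) is that the node matrix can nevertheless be multiplied by a vector in $O(n)$ time, so a gradient costs about as much as reading the text.

Widely used solvers for the lasso and its relatives work differently. They visit one coordinate, or one block of coordinates, at a time, and each visit must see the effect of all earlier steps. For an ordinary sparse matrix, a sweep of such visits costs about as much as one gradient. It is natural to hope that a better data structure would make this true of N-gram matrices too.

We show that it cannot, and we find the exact price. The table gives worst-case costs of a least squares sweep over the full node matrix. The $\Theta$-bounds count exact arithmetic operations, with free preprocessing and with steps supplied by a black box. Their lower bounds hold with high probability for a random schedule. The last two rows count all running time.

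| Schedule | Sparse updates or repeated multiplication | This paper |
|---|---|---|
| $k$ blocks, $n^\varepsilon\le k\le n^{2/3}$ | $O(\min\{nk,n^{3/2}\})$ | $\Theta(n\sqrt k)$ |
| Single columns, random or worst order | $O(n^{3/2})$ | $\Theta(n^{4/3})$ |
| Single columns, adaptively chosen order | $O(n^{3/2})$ | $O(n^{4/3}\log^2 n)$ |
| Single columns, suffix tree post-order | $O(n^{3/2})$ | $O(n\,\alpha(n))$ |

The exponent $4/3$ has a simple source. A phrase of length $t$ has about $t^2$ substrings, and a random order scatters them throughout the sweep. The work associated with that phrase must then be repeated about $t^2$ times, although the corpus pays only $t$ symbols for each occurrence. This loses a factor of $t$, and the suffix tree has room for $t$ up to about $n^{1/3}$. Conversely, all N-grams much longer than $t$ can be described by only $O(n/t)$ points in the plane, and this prevents any larger loss.

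Section 2 proves the lower bound. Section 3 derives the geometric description of long N-grams and the matching algorithms. Section 4 treats the post-order sweep.

### 1.1 Related Work

Our starting point is (Paskov, 2015), which builds on the observation of (Zhang, 2006) that N-grams on one suffix tree edge have identical columns. Learning with all substrings is also studied by (Ifrim, 2008), who search for a coordinate with a large derivative, and by (Okanohara, 2009), who compute gradients over maximal substrings. We know of no earlier superlinear lower bound for a sweep over a node matrix, and no worst-case upper bound polynomially below $n^{3/2}$.

The standard residual and covariance updates are described in (Friedman, 2010). The solver of (Yang, 2024) accepts structured matrices through an interface of column operations, and our results bound what such an interface can achieve for N-grams. Deferring updates with the help of Gram matrix entries, as in section 3.3, is the device used by (Devarakonda, 2016). The effect of coordinate order on the *number* of sweeps is a separate question, where cyclic orders can be much worse than randomized ones (Sun, 2016).

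Lower bounds for dynamic algebraic problems, including matrix-vector products in computation trees, are proved by (Frandsen, 2001). Embedding a sequence of matrix-vector products in a dynamic problem is familiar from (Henzinger, 2015), although we do not use their conjecture. Our hard matrix comes from a counting argument of a classical kind.

For the upper bound we use the synchronizing sets of (Kempa, 2019). Representing occurrences as points in a rectangle goes back to (Kärkkäinen, 1996), and (Charalampopoulos, 2021) combine synchronizing positions with periodic runs for longest common substrings. The heavy/light split in section 3.4 is standard for set intersection (Cohen, 2010). The per-document marking in section 4 follows (Hui, 1992) and (Hon, 2009).

### 1.2 Coordinate Sweeps in Machine Learning

Let $X$ be a feature matrix with columns $X_v$, $v\in\mathcal V$, and consider

$$\underset{w}{\text{minimize}}\ \ \tfrac12\|y-Xw\|_2^2+\sum_{v\in\mathcal V}h_v(w_v). \tag{1}$$

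A *schedule* is an ordered partition $B_1,\dots,B_k$ of $\mathcal V$, with empty blocks allowed. Starting from $w^0$, round $j$ of block coordinate descent evaluates the partial derivatives of the loss on $B_j$. It then changes each $w_v$, $v\in B_j$, by a step $\delta_v$. The derivative at $v\in B_j$ equals $(X^T(Xw^0-y))_v+g_v$, where

$$g_v=X_v^T r,\qquad r=\sum_{u\in B_1\cup\dots\cup B_{j-1}}X_u\delta_u. \tag{2}$$

For a node matrix, the first term is available for all $v$ in $O(n)$ time. We therefore define a **sweep** as the following task: for $j=1,\dots,k$, report $g_v$ for all $v\in B_j$, and only then read the steps $\delta_v$, $v\in B_j$.

A routine for this task serves every penalty and every step rule. It must accept arbitrary real steps, since exact minimization with $h_v(x)=x^2/2-a_vx$ produces any prescribed steps for suitable $a_v$.

### 1.3 Background and Notation

A corpus consists of nonempty documents $D_1,\dots,D_N$ of total length at most $n$, over an integer alphabet of size polynomial in $n$. For a string $s$, the vector $X_s\in\mathbb Z_+^N$ counts its possibly overlapping occurrences in each document.

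The generalized suffix tree $\mathcal T$, built with a distinct terminator for each document, has at most $2n$ nodes and can be constructed in $O(n)$ time (Farach, 1997). All N-grams ending on the edge into a node $v$ share one count vector $X_v$. Its entry $X_{iv}$ is the number of leaves of document $i$ in the subtree of $v$. We fix one such N-gram $s_v$ as the *representative* of $v$.

A *node matrix* $X$ has a column for each member of some set $\mathcal V$ of nodes that represent N-grams. The *full* node matrix uses all such nodes. We write $X_Q$ for the submatrix with columns $Q\subseteq\mathcal V$. By Theorem 2 of (Paskov, 2015), $X$ and $X^T$ can multiply a vector in $O(n)$ time.

Throughout, $d$ is an integer bound on a number of columns, and

$$\sqrt n\le d\le 2n,\qquad 2\le k\le d,\qquad \tau=\min\{\sqrt k,\ (d^2/n)^{1/3}\}. \tag{3}$$

Thus $\tau\ge1$ and $n\tau=\min\{n\sqrt k,(nd)^{2/3}\}$. A *random $k$-block schedule* puts each column in an independent, uniformly chosen block. A *random order* visits single columns in a uniformly random permutation.

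#### 1.3.1 Cost Model

A *sweep algorithm* is a finite algebraic computation tree. It may apply $+,-,\times,\div$ to earlier values and arbitrary real constants, branch on the sign of a value, report a value, and read a step when the schedule permits. It must be exactly correct, and never divide by zero, for every $\delta\in\mathbb R^{\mathcal V}$.

Its *cost* is the number of arithmetic operations performed. The tree may depend in any way on the corpus and the entire schedule, so preprocessing, memory access and comparisons are free. When we say *time*, we instead count all operations of a RAM with unit-cost real arithmetic.

## 2 Lower Bound

This section constructs a corpus whose Gram matrix $X^TX$ contains many copies of one hard matrix. A random schedule then forces a fresh multiplication by a large part of that matrix in each of many disjoint time intervals.

### 2.1 A Hard Integer Matrix

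A *linear circuit* starts from its inputs and the constant $0$. Each gate computes $ax+by$ from earlier values $x,y$ and real constants $a,b$. Let $L(A)$ be the least number of gates needed to compute $x\mapsto Ax$.

We use the following bound of (Rónyai, 2001). Given $p$ polynomials of degree at most $D$ in $\nu$ variables, the set of those that vanish at a point takes at most $\binom{pD+\nu}{\nu}\le(pD+1)^\nu$ different values as the point varies.

**Lemma 1.** *For all large $m$, with $H=\lfloor\sqrt m\rfloor$ and $q=\lceil m/2\rceil$, there is a matrix $M\in\{1,\dots,H\}^{m\times m}$ whose every $q\times q$ submatrix $A$ satisfies $L(A)\ge m^2/200$.*

*Proof.* Put $s=\lfloor m^2/200\rfloor$. A circuit with at most $s$ gates can be padded to have exactly $s$. With $q$ inputs and $q$ outputs, it then has one of at most $(s+q+1)^{2s+q}\le m^{4s+2q}$ wirings.

Fix a wiring. The entries $f_{ij}$ of the computed matrix are polynomials of degree at most $s$ in the $2s$ gate constants. A matrix with entries in $\{1,\dots,H\}$ is determined by which of the $q^2H$ polynomials $f_{ij}-h$ vanish. The wiring therefore yields at most $(q^2Hs+1)^{2s}\le m^{10s}$ such matrices.

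There are $H^{q^2}\ge m^{m^2/12}$ matrices in $\{1,\dots,H\}^{q\times q}$. Choose $M$ uniformly at random. A union bound over its at most $4^m$ submatrices shows that it fails with probability at most $4^m m^{14s+2q-m^2/12}$. This tends to zero because $14/200<1/12$. □

### 2.2 Encoding the Matrix in a Corpus

Fix an integer $t\ge1$ and *markers* $C_1,\dots,C_{2m}$ of length at most $t$. Over a large alphabet these are distinct single letters other than $0$. Over the binary alphabet we use

$$C_i=11\,0b_1\,0b_2\cdots 0b_\ell\,011,$$

where $b_1\cdots b_\ell$ is the binary expansion of $i$ and $\ell=\lceil\log_2(2m+1)\rceil$. This choice requires $t\ge2\ell+5$.

*Family $i$* consists of the $t^2$ strings

$$s(i,a,b)=0^aC_i0^b,\qquad 1\le a,b\le t.$$

Let $F_i=s(i,t,t)$. The corpus has two kinds of documents.

**Matrix documents:** for each $1\le i\le m$ and $1\le h\le H$, document $(i,h)$ consists of $h$ copies of $F_i$, followed by one copy of $F_{m+j}$ for every $j$ with $M_{ij}=h$.

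**Separating documents:** for each $1\le i\le2m$ and $1\le a\le t$, we include the two documents $s(i,a,t)$ and $s(i,t,a)$.

Grouping the entries of a row by value lets us store $\Theta(m^2\log m)$ bits with only $O(m^2)$ phrases. This is why our bound loses no logarithmic factor.

**Lemma 2.** *The corpus has length at most $6m^2t+12mt^2$. The $2mt^2$ strings $s(i,a,b)$ have pairwise distinct count vectors, and each occurs in at least two documents. If $s$ is in family $i\le m$ and $s'$ is in family $m+j$, then $X_s^TX_{s'}=M_{ij}$.*

*Proof.* The matrix documents contain $mH(H+1)/2+m^2\le2m^2$ phrases, and there are $4mt$ separating documents. Each phrase and each separating document has length at most $3t$. This gives the length bound.

A marker occurs only where it was placed. For single letters this is clear. In the binary case, $11$ occurs only at the two ends of a placed marker, and an occurrence of $C_i$ must run from one $11$ to the next. These cannot belong to different placed markers, since only zeros would lie between them, whereas $i\ge1$ has a nonzero bit.

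The separating documents containing $s(i,a,b)$ are therefore the $s(i,a',t)$ with $a'\ge a$ and the $s(i,t,b')$ with $b'\ge b$. There are at least two of them, and they determine $(i,a,b)$.

Finally, the only document containing both $C_i$ and $C_{m+j}$ is $(i,M_{ij})$. It contains $s$ exactly $M_{ij}$ times and $s'$ once. □

Since their count vectors differ, these strings belong to distinct suffix tree nodes. We call this set of nodes $\mathcal V_0$.

### 2.3 Cost of a Random Schedule

Work performed before a step is read cannot depend on that step. The next lemma turns this into a bound for one interval of the sweep.

**Lemma 3.** *Let $I,J\subseteq\mathcal V$, with every member of $J$ in an earlier block than every member of $I$. For almost every $\delta$, a sweep algorithm performs at least $L(X_I^TX_J)$ arithmetic operations between its first read of a step in $J$ and its last report for $I$.*

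*Proof.* Every value computed at a reachable node of the tree is a rational function of $\delta$. Discard the zeros of those tested functions that are not identically zero. There are finitely many such functions, so we discard a null set. Each remaining $\delta^\circ$ has a neighborhood on which the algorithm follows a single path and all computed values are smooth.

Replace every value on this path by its differential at $\delta^\circ$ with respect to the variables $\delta_J$. Constants, steps outside $J$, and values computed before the interval all have differential zero. The differential of an arithmetic operation is a linear combination of the differentials of its two operands. Hence the operations in the interval form a linear circuit whose inputs are the differentials of $\delta_J$. By (2), the differentials of the reports for $I$ are the rows of $X_I^TX_J$. □

**Theorem 1.** *There is a constant $c>0$ with the following property. For all large $n$ and all $d,k$ as in (3), there is a corpus of length at most $n$ and a set $\mathcal V_0$ of at most $d$ nodes, with pairwise distinct columns, for which the following holds.*

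*Take any node matrix with $\mathcal V\supseteq\mathcal V_0$, and draw a random $k$-block schedule or a random order. With probability at least $1-e^{-cn^{1/3}}$, every sweep algorithm for this schedule, in the model of section 1.3.1, has cost at least*

$$c\,\min\{n\sqrt k,\ (nd)^{2/3}\}$$

*for almost every $\delta$. The corpus can be taken binary whenever $\tau\ge\log_2 n$.*

*Proof.* Use the corpus of section 2.2 with

$$t=\lceil4\tau\rceil\le5\tau,\qquad m=\Big\lfloor \tfrac1{1000}\sqrt{n/\tau}\Big\rfloor .$$

Since $\tau^3\le d^2/n\le4n$, we have $m=\Omega(n^{1/3})$ and $mt^2\le d/40$. Thus $|\mathcal V_0|\le d$, and the corpus has length at most $30n/10^6+0.3d\le n$. If $\tau\ge\log_2n$, the binary markers have length at most $\log_2n+7\le t$.

Let $R=\max\{2,\lceil\tau^2\rceil\}$, so that $R\le k$ and $\tau^2\le R\le2\tau^2$. We define $R$ consecutive *phases*.

- For a random $k$-block schedule, each phase consists of $\lfloor k/R\rfloor$ consecutive blocks, and leftover blocks are ignored.
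- For a random order, generate the permutation by giving each column an independent uniform time in $[0,1)$. The phases are $R$ equal subintervals.

In both cases the columns choose their phases independently, and each falls in a given phase with probability at least $1/(2R)$.

A given family misses a given phase with probability at most $e^{-t^2/(2R)}\le e^{-4}$, independently across families. The probability that more than half of families $1,\dots,m$ miss that phase is at most $2^me^{-2m}\le e^{-m}$. The same holds for families $m+1,\dots,2m$. So, with probability at least $1-2Re^{-m}$, every phase meets at least $q=\lceil m/2\rceil$ families of each kind. Assume this event.

For each $j\le\lfloor R/2\rfloor$, let $J$ consist of $q$ nodes in phase $2j-1$ from distinct families numbered above $m$. Let $I$ consist of $q$ nodes in phase $2j$ from distinct families numbered at most $m$. By Lemma 2, $X_I^TX_J$ is a $q\times q$ submatrix of $M$.

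Lemmas 1 and 3 give at least $m^2/200$ operations during these two phases, for almost every $\delta$. The intervals for different $j$ are disjoint, so the total cost is at least

$$\Big\lfloor\frac R2\Big\rfloor\frac{m^2}{200}\ \ge\ \frac{\tau^2m^2}{600}\ =\ \Omega(n\tau).\qquad\square$$

The theorem applies to the full node matrix. By Lemma 2, it still applies after discarding N-grams that occur in only one document, as is done in the memory benchmarks of (Paskov, 2015).

## 3 Fast Sweeps for Any Schedule

This section matches the lower bound. Fix an integer $1\le t\le n$. Call an N-gram *long* if its length is at least $3t$, and *short* otherwise. A column is long or short according to its representative.

Fewer than $3t$ short N-grams start at any position of the corpus. The short columns therefore account for at most $3nt$ occurrences in total, and we store them explicitly. It remains to handle the long columns.

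### 3.1 Geometric Structure of Long N-grams

Write $\operatorname{per}(s)$ for the shortest period of $s$. We need two facts about strings.

**Synchronizing sets** (Kempa, 2019, Definition 3.1 and Proposition 8.10). For a string $T$ and $t\le|T|/2$, one can compute in $O(|T|)$ time a set $S\subseteq[1,|T|-2t+1]$ of size $O(|T|/t)$ such that:

1. if $T[i..i+2t)=T[j..j+2t)$, then $i\in S$ if and only if $j\in S$;
2. for $i\le|T|-3t+2$, the set $S\cap[i,i+t)$ is empty if and only if $\operatorname{per}(T[i..i+3t-1))\le t/3$.

**Overlaps.** If two fragments of $T$ have shortest periods at most $t/3$ and overlap in at least $t$ positions, then these periods are equal and their union has the same period. Indeed, by the periodicity lemma (Fine, 1965), the greatest common divisor of the two periods is a period of the overlap, and the overlap contains a full period of each fragment.

**Lemma 4.** *There is a collection of $O(n/t)$ points in the plane, each point $z$ carrying a document $\operatorname{doc}(z)$ and a weight $\omega_z$, with the following property. For every long N-gram $s$ there are at most four axis-parallel rectangles $\mathcal R_j$ and scalars $\gamma_j$ such that*

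$$X_s=\sum_j\gamma_j\sum_{z\in\mathcal R_j}\omega_z\,\mathbf e_{\operatorname{doc}(z)}, \tag{4}$$

*where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^N$. The points, and the rectangles for all long columns of a node matrix, can be found in $O(nt+n\log n)$ time.*

*Proof.* Let $T$ be the concatenation of the documents, each followed by its own terminator. We may assume that a long N-gram exists, so $t\le|T|/2$. Let $S$ be a synchronizing set. We build several groups of points and place them in disjoint vertical strips, so that a rectangle can address one group alone.

Let $s$ be long and occur at position $i$.

*Case 1: $i+o\in S$ for some $0\le o\le|s|-2t$.* By property 1, the same offset $o$ is synchronizing in every occurrence of $s$. Write $s=s's''$ with $|s'|=o$. The occurrences of $s$ correspond bijectively to the positions $j\in S$ such that $T[1..j)$ ends with $s'$ and $T[j..]$ begins with $s''$.

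For each $j\in S$ inside a document, create a point of weight $1$ labelled with that document. Its coordinates are the lexicographic rank of the reversed prefix $T[1..j)$ and that of the suffix $T[j..]$. Each of the two conditions selects an interval of ranks, so (4) holds with one rectangle.

*Case 2: there is no such offset.* By property 2, every window of length $3t-1$ in $s$ has shortest period at most $t/3$. Applying the overlap fact to consecutive windows gives $p=\operatorname{per}(s)\le t/3$.

Define a *run* to be an inclusion-maximal fragment of $T$ with length at least $3t$ and shortest period at most $t/3$. Distinct runs overlap in fewer than $t$ positions, so their starting positions are more than $2t$ apart. Hence there are $O(n/t)$ runs. No run contains a terminator, because every symbol of a run is repeated. Each occurrence of $s$ lies in exactly one run, which has shortest period $p$.

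Define the *root* of $s$, or of a run, to be the lexicographically least rotation of its first period. Only runs with the same root $u$ as $s$ can contain $s$. Let $U=uuu\cdots$, indexed from $0$. Write such a run as $U[a..b)$ and write $s=U[a'..b')$, where $0\le a,a'<p$.

The string $u$ is primitive, so $s$ occurs in $U$ exactly at the positions $a'+jp$, $j\ge0$. The occurrence with $j=0$ lies in the run when $a\le a'$ and $b'\le b$. An occurrence with $j\ge1$ does so when $b'+jp\le b$. With brackets denoting indicators, the number of occurrences in the run is

$$[a\le a'][b\ge b']+[b\ge b']\Big(\lfloor b/p\rfloor-\lfloor b'/p\rfloor-[\,b\bmod p<b'\bmod p\,]\Big). \tag{5}$$

Allocate three strips to each root. Each run contributes the following points, labelled with its document:

- $(a,b)$ with weight $1$ in the first strip;
- $(a,b)$ with weight $\lfloor b/p\rfloor$ in the second;
- $(b\bmod p,\ b)$ with weight $1$ in the third.

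The four terms of (5) are then rectangle sums in the first, second, first and third strips. Their coefficients are $1$, $1$, $-\lfloor b'/p\rfloor$ and $-1$.

For the running time, Case 1 is recognized by binary search in $S$. Its rectangle is found by binary search in the suffix arrays of $T$ and its reverse, using constant-time longest common prefix queries. For Case 2, compute the shortest period and root of every window of length $3t$ in $O(t)$ time each, and radix sort the roots. This identifies all runs and all parameters in (5). □

### 3.2 Multiplying a Subset of Columns

Lemma 4 reduces multiplication by long columns to batched range sums. We use the following standard bound and include its proof.

**Lemma 5.** *Consider $P$ points and $q$ rectangles, and integers $f\ge2$, $\ell\ge1$ with $q\le f^\ell$. Their incidence matrix and its transpose can each multiply a vector with $O(\ell(P+fq))$ arithmetic operations.*

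*Proof.* By inclusion-exclusion it suffices to treat $q$ quadrants of the form $\{x\le x_0,\ y\le y_0\}$. Sort the points and corners by $x$, placing points first in ties. Cut the list into at most $f$ consecutive slabs with at most $f^{\ell-1}$ corners each.

Form a table with one column per slab and one row per corner height. Add each point's value to the cell given by its slab and the least corner height that is at least its own, if there is one. Two-dimensional prefix sums now give each corner the contribution of all earlier slabs. This costs $O(P+fq)$.

Recurse inside each slab that has a corner, summing directly when only one corner remains. Each level costs $O(P+fq)$ in total. Reversing all wires of the resulting linear circuit computes the transpose within the same bound. □

For $Q\subseteq\mathcal V$, let $\operatorname{nz}(Q)$ be the number of nonzero entries in its short columns. If $|Q|\le f^\ell$, Lemmas 4 and 5 let us compute $X_Q^Tr$, or perform the update $r\leftarrow r+X_Q\delta_Q$, at cost

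$$O\big(\operatorname{nz}(Q)+\ell\,(n/t+f|Q|)\big). \tag{6}$$

Over disjoint sets $Q$, the terms $\operatorname{nz}(Q)$ add up to at most $3nt$.

### 3.3 Sweep Algorithm

With few blocks we apply (6) to each block. With many blocks we group them, so that the cost $n/t$ is shared.

**Theorem 2.** *Let $d,k$ be as in (3). For every node matrix with at most $d$ columns and every schedule with $k$ blocks, there is a sweep algorithm, in the model of section 1.3.1, of cost*

$$O\big(\min\{n\sqrt k\,\log_k n,\ (nd)^{2/3}\}\big).$$

*Proof.* For the first bound, maintain the vector $r$ of (2) and apply (6) twice per block. Take $t=f=\lceil\sqrt k\rceil$ and $\ell=\lceil\log_f d\rceil=O(\log_kn)$. The total cost is

$$O\big(nt+\ell(kn/t+td)\big)=O(n\sqrt k\log_kn).$$

For the second bound, take $t=\lceil(d^2/n)^{1/3}\rceil$ and $m=\lceil\sqrt{n/t}\rceil$. Note that $m\le d$. With $f=2m$ and $\ell=1$, equation (6) gives cost $O(\operatorname{nz}(Q)+m^2)$ whenever $|Q|\le2m$.

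Split each block $B$ with more than $m$ columns into at most $2|B|/m$ *pieces* of size at most $m$. Compute its reports piece by piece, read its steps, and update $r$ piece by piece.

Merge the remaining blocks, in order, into *batches*. Close a batch when it has at least $m$ columns, when the next block has more than $m$ columns, or when the sweep ends. Each batch has fewer than $2m$ columns, and there are $O(d/m)$ batches and pieces in all.

At the start of a batch $Q$, compute $X_Q^Tr$. To report $g_v$, add the corrections $(X_v^TX_u)\delta_u$ for the columns $u$ in earlier blocks of the batch. The inner products depend only on the corpus, so they are available as constants. The corrections cost $O(m^2)$ per batch. At the end of the batch, update $r$.

The total cost is $O(nt+(d/m)m^2)=O((nd)^{2/3})$. □

#### 3.3.1 Optimality

Theorems 1 and 2 differ by a factor of at most $O(\log_kn)$. For single columns, apply Theorem 1 with $k=d$, which gives $\tau=(d^2/n)^{1/3}$. For the full node matrix, take $d=2n$. We obtain the following.

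**Corollary 1.** *Fix $\varepsilon>0$ and let $\sqrt n\le d\le2n$. In the model of section 1.3.1, the worst-case cost of a sweep over corpora of length at most $n$ is:*

1. *$\Theta(\min\{n\sqrt k,(nd)^{2/3}\})$ for at most $d$ columns in $k$ blocks, when $n^\varepsilon\le k\le d$;*
2. *$\Theta((nd)^{2/3})$ for at most $d$ columns visited one at a time;*
3. *$\Theta(n^{4/3})$ for the full node matrix visited one column at a time, even over a binary alphabet.*

*In each case a random schedule attains the lower bound with high probability.*

### 3.4 Preprocessing and Adaptive Orders

Theorem 2 looks ahead in the schedule and uses entries of $X^TX$. Tabulating all of these by repeated multiplication takes $O(nd)$ time. For single-column sweeps we can avoid both the lookahead and this table.

**Theorem 3.** *Any node matrix can be swept one column at a time in $O(n^{4/3}\log^2n)$ time, including preprocessing. Each column may be revealed only when it is visited.*

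*Proof.* Apply Lemma 4 with $t=\lceil n^{1/3}\log^2n\rceil$, and build a range tree on its points (Bentley, 1980). This gives canonical subsets of total size $O((n/t)\log^2n)=O(n^{2/3})$. The points of any rectangle can be split into $O(\log^2n)$ disjoint canonical subsets in $O(\log^2n)$ time.

An *atom* is either a short column or the vector $\sum_{z\in Z}\omega_z\mathbf e_{\operatorname{doc}(z)}$ of a canonical subset $Z$. We store each atom as a list of its occurrences or points. Every long column is a combination of $O(\log^2n)$ canonical atoms.

Call a canonical atom *heavy* if $|Z|>n^{1/3}$, and call all other atoms *light*. There are $O(n^{1/3})$ heavy atoms. For each of them, tabulate its inner products with all atoms. One fast multiplication by $X^T$ handles the short columns, and one scan handles the canonical atoms. The table therefore takes $O(n^{4/3})$ time.

During the sweep, represent

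$$r=r'+\sum_{a\text{ heavy}}\beta_a\,a,$$

with $r'$ stored explicitly. Also maintain $a^Tr$ for every heavy atom $a$.

To add a multiple of an atom $b$ to $r$, update $r'$ if $b$ is light and $\beta_b$ if it is heavy. Then use the table to correct the maintained inner products. To obtain $b^Tr$, read the maintained value if $b$ is heavy, and otherwise evaluate $b^Tr'+\sum_a\beta_a\,b^Ta$. Each operation takes $O(n^{1/3})$ time, plus the list length of $b$ when $b$ is light.

A visit to a long column thus takes $O(n^{1/3}\log^2n)$ time. All visits to short columns together take $O(nt+n^{4/3})$ time. There are at most $2n$ columns, and the bound follows. □

## 4 Sweeping in Suffix Tree Order

The lower bound relies on related N-grams being visited far apart. This section shows that a solver which is free to choose its order can avoid the polynomial loss. We visit all nodes of $\mathcal T$ in post-order, setting $\delta_v=0$ for $v\notin\mathcal V$. For every node, $X_{iv}$ denotes the number of leaves of document $i$ in its subtree.

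Let $\mathcal T_i$ be the subtree of nodes with $X_{iv}>0$. Call a node of $\mathcal T_i$ *marked* if it is a leaf or has at least two children in $\mathcal T_i$. A *chain* $e$ of document $\operatorname{doc}(e)=i$ starts at a marked node $\operatorname{bot}(e)$ and continues upward through unmarked nodes as far as possible, ending at $\operatorname{top}(e)$.

**Lemma 6.** *The chains of document $i$ partition $\mathcal T_i$. Along each such chain $e$, the count $X_{iv}$ has a constant value $\kappa_e$, and the nodes of $e$ are consecutive in the post-order restricted to $\mathcal T_i$. There are at most $2n$ chains. Their endpoints and counts, and all values $\|X_v\|_2^2$, can be computed in $O(n)$ time.*

*Proof.* An unmarked node has exactly one child in $\mathcal T_i$. It has the same count as that child and immediately follows it in the restricted post-order. Moreover, $\mathcal T_i$ has fewer than $2|D_i|$ marked nodes. This proves the structural claims.

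The marked internal nodes are the lowest common ancestors of consecutive leaves of document $i$. A stack pass over these leaves builds the tree of marked nodes and their counts. The top of a chain is the child, along the path, of the next marked ancestor, or the root if there is none. Lowest common ancestor and level ancestor queries take constant time after linear preprocessing (Bender, 2000; Bender, 2004).

Finally, $\|X_v\|_2^2=\sum_{e\ni v}\kappa_e^2$. To obtain all these sums, place $\kappa_e^2$ at $\operatorname{bot}(e)$ and $-\kappa_e^2$ at the parent of $\operatorname{top}(e)$, if it exists, and sum over subtrees. □

The lemma lets us update a document's entry of $r$ once per chain. We keep a vector $\rho\in\mathbb R^N$, initially zero, and pass one number $o_v$ from each node to its parent. At node $v$ we report

$$g_v=\sum_{u\in\operatorname{ch}(v)}o_u+\sum_{e:\ \operatorname{bot}(e)=v}\kappa_e\,\rho_{\operatorname{doc}(e)}, \tag{7a}$$

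where $\operatorname{ch}(v)$ is the set of children of $v$. After reading $\delta_v$, we perform

$$\rho_{\operatorname{doc}(e)}\leftarrow\rho_{\operatorname{doc}(e)}+\kappa_e\sum_{u\in e}\delta_u\qquad\text{for every $e$ with }\operatorname{top}(e)=v, \tag{7b}$$

and then set

$$o_v=g_v+\delta_v\|X_v\|_2^2-\sum_{e:\ \operatorname{top}(e)=v}\kappa_e\,\rho_{\operatorname{doc}(e)}. \tag{7c}$$

**Theorem 4.** *Any node matrix can be swept in suffix tree post-order in $O(n\,\alpha(n))$ time and $O(n)$ space, including preprocessing.*

*Proof.* The true value $r_i$ changes only at nodes of $\mathcal T_i$, and the chains of document $i$ are visited one after another. By (7b), $\rho_i=r_i$ whenever such a chain is about to start or has just ended.

We show by induction that (7a) is correct and that

$$o_v=\sum_{e\ni v,\ \operatorname{top}(e)\ne v}\kappa_e\,r_{\operatorname{doc}(e)},$$

with $r$ evaluated just after the step at $v$.

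The required report is $X_v^Tr=\sum_{e\ni v}\kappa_er_{\operatorname{doc}(e)}$. Chains that start at $v$ give the second sum in (7a). Every other chain through $v$ arrives from exactly one child $u$. By Lemma 6, its entry of $r$ has not changed since the step at $u$, so these chains give the first sum. The step at $v$ then increases $X_v^Tr$ by $\delta_v\|X_v\|_2^2$, and (7c) removes exactly the chains that end at $v$. This completes the induction.

All the work is linear except for the sums along chains in (7b). For these, keep the visited nodes in a union-find structure in which each element has a value, initially zero. After reading $\delta_v$, unite $v$ with the sets of its children and add $\delta_v$ to the whole set. For a chain ending at $v$, the value of $\operatorname{bot}(e)$ is now $\sum_{u\in e}\delta_u$.

Store each value as the sum of offsets on the element's path to its union-find root. Adding to a set changes one offset. Union by rank and path compression preserve the values with constant work per pointer change. The $O(n)$ operations therefore take $O(n\,\alpha(n))$ time (Tarjan, 1975). □

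## 5 Conclusion

Linear-time multiplication by N-gram matrices does not extend to least squares coordinate sweeps in general. With exact arithmetic and black-box steps, splitting the columns into polynomially many blocks $k$ raises the worst-case cost by a factor of $\Theta(\sqrt k)$, until the cost saturates at $\Theta(n^{4/3})$. On a single binary corpus, a random order can require $\Omega(n^{4/3})$ operations while the post-order takes almost linear time.

Several questions remain. For $k=n^{o(1)}$, our bounds differ by a factor of $O(\log_kn)$. The lower bound concerns exact derivatives and generic steps that are revealed during the sweep. It does not cover approximate derivatives, word-level computation on bounded integers, sweeps in which most steps are zero, or algorithms that exploit a particular penalty known in advance. Finally, we have bounded the cost of one sweep. Whether the saving from post-order outweighs its effect on convergence for real corpora is a question for experiments.
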